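# One-Sample Log-Rank Tests When the Trial Is Designed after Seeing the Reference Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-sample log-rank test can be corrected for the sampling variability of a reference curve estimated from historic data. The correction treats the design of the new trial as fixed. In practice, the historic data are already known when sample size, accrual and follow-up are chosen. We determine how much type I error this freedom can create. In the large sample limit, the worst case has a closed form. It depends on a single estimable quantity, the ratio of the reference variances at the shortest and longest admissible follow-up. At a nominal one-sided level of 2.5%, it is 13.7% when this ratio is one half, and it tends to 100% as the ratio tends to zero. We derive the critical value that is valid for every way of choosing the design, and show that no other valid test has the power of a smaller critical value. A loss of power is unavoidable: if a valid test exhausts its level at one design, then no other design gives it more power, however many patients are added. For large historic cohorts, the inflation is of the order of the square root of the allocation ratio, and the variance correction leaves this leading term unchanged.

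## 1 Introduction

The one-sample log-rank test [2, 6] compares the survival of a single cohort with a reference curve. This curve is usually estimated from historic controls. Danzer, Feld, Faldum and Schmidt [3] showed that ignoring the estimation error inflates the type I error rate, and proposed a statistic with a corrected variance. Versions for summary data and for parametric reference curves followed [5, 4].

These results concern a design that is independent of the historic outcomes. However, the historic data are on the table when the new trial is planned, and they are used in planning [12, 10]. In the case study of [3], the reference cohort itself serves to compare sample sizes, accrual periods and follow-up periods. Moreover, the statistic of [3] weights each increment of the reference curve by the number of new patients at risk. Whoever chooses the design thus chooses the weights of errors that have already occurred. We ask how large the type I error rate can become in this way, and what it costs to prevent it.

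The closest earlier results concern interim analyses of randomized trials. Proschan and Hunsberger [15] maximized the conditional error of a normal test over the second-stage sample size and obtained $\alpha+\frac14e^{-z^2/2}$, where $z$ is the one-sided critical value. Graf and Bauer [7] also let the allocation ratio vary. Magirr et al. [11] computed the worst case for a data-dependent end of follow-up. We use the same principle of maximizing the conditional error, but here the choice ranges over a whole distribution of follow-up times. For externally controlled trials, Hanada and Kojima [8] note that historic outcomes enter both the sample size rule and the final statistic, and give sufficient conditions for calibration. We are not aware of a worst-case rate, or of a bound on the power of valid tests, in this setting.

The mixture weights in our formula are conic intrinsic volumes of an Ornstein–Uhlenbeck spiral cone. These were recently determined by Kabluchko [9], and we claim no novelty for them. A short derivation in the form needed here is included for completeness.

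Section 2 sets up notation and the testing problem. Section 3 gives the worst-case error rate and a test that controls it. Section 4 bounds the power of all valid tests. Section 5 treats large historic cohorts, Section 6 gives numerical values, and Section 7 concludes. The theorems are stated formally and proved in Appendix A. The mixture weights are computed in Appendix B.

## 2 General Aspects

### 2.1 Notation

Group $A$ consists of $n=n_A$ historic controls and group $B$ of $n_B$ new patients. The allocation ratio is $\eta=n_B/n_A$. Patient $i$ of group $x$ has event time $T_{x,i}$, censoring time $C_{x,i}$ and observed time $X_{x,i}=T_{x,i}\wedge C_{x,i}$. We write $N_x(s)$ for the number of observed events up to study time $s$ and $Y_x(s)$ for the number at risk. The hazard is $\lambda_x$, the cumulative hazard is $\Lambda_x$, and $M_x=N_x-\int Y_x\,d\Lambda_x$.

Historic patients are independent and identically distributed, with censoring independent of the event time and $G_A(s)=P(C_{A,i}\ge s)$. The Nelson–Aalen estimator and its variance estimator are

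$$\widehat\Lambda_A(s)=\int_0^s\frac{dN_A}{Y_A},\qquad \widehat\sigma_A(s)=n\int_0^s\frac{dN_A}{Y_A^2}.$$

We fix a shortest and a longest admissible follow-up, $0<f\le\tau$, and use data on $[0,\tau]$ only. The corrected statistic of [3] and the classical statistic are

$$Z=\frac{N_B(\tau)-\int_0^\tau Y_B\,d\widehat\Lambda_A}{\big(N_B(\tau)+n^{-1}\int_0^\tau Y_B^2\,d\widehat\sigma_A\big)^{1/2}},\qquad Z_{\rm OSLR}=\frac{N_B(\tau)-\int_0^\tau Y_B\,d\widehat\Lambda_A}{N_B(\tau)^{1/2}}.$$

Negative values favour the new treatment. We consider one-sided tests at level $\alpha<1/2$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $z=\Phi^{-1}(1-\alpha)$. All limits are taken as $n\to\infty$ unless stated otherwise.

### 2.2 The Testing Problem

The null hypothesis is $H_0:\Lambda_A=\Lambda_B$ on $[0,\tau]$. Under $H_0$ we drop the group index and put $S=e^{-\Lambda}$ and $F=1-S$. Throughout we assume

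$$F(f)>0,\qquad S(\tau)G_A(\tau)>0. \tag{1}$$

A *design* consists of $n_B$ and follow-up times $C_{B,1},\dots,C_{B,n_B}\in[f,\tau]$. Their empirical distribution $\mu$ encodes the accrual pattern and the date of analysis. We put $G(s)=\mu([s,\tau])$.

A *design rule* $d$ is a measurable, possibly randomized, map from historic data to designs. We require only $n_B\ge\underline n$, where $\underline n\to\infty$ and $\underline n/n\to0$. Given the historic data and the design, the $T_{B,i}$ are independent with cumulative hazard $\Lambda_B$. The *fixed design* $(\eta_0,\mu_0)$ is the rule that ignores the historic data, takes $n_B=\lceil\eta_0n\rceil$, and draws the follow-up times independently from $\mu_0$.

A test $\psi$ is a $[0,1]$-valued function of the historic data, the design and the new data. We call a sequence of tests *design-proof* if

$$\limsup_{n\to\infty}\ \sup_d E_d[\psi]\le\alpha$$

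under every null distribution satisfying (1).

The following quantities will govern the answer:

$$\sigma(s)=\int_0^s\frac{d\Lambda}{S\,G_A},\qquad v(s)=\int_0^sS^2\,d\sigma=\int_0^s\frac{dF}{G_A},\qquad \rho=\frac{v(f)}{v(\tau)}\in(0,1].$$

If no historic patient is censored before $\tau$, then $\rho=F(f)/F(\tau)$.

## 3 The Testing Procedure

### 3.1 Motivation

The error of the reference curve enters $Z$ through the process

$$V_n(s)=\sqrt n\int_0^sS\,d(\widehat\Lambda_A-\Lambda).$$

It converges to a Gaussian martingale $V$ with variance function $v$. For a probability measure $\mu$ on $[f,\tau]$ and a function $x$, put

$$a(\mu)=\int G^2dv=\iint v(s\wedge t)\,\mu(ds)\mu(dt),\qquad b(\mu)=\int F\,d\mu,\qquad \ell(x,\mu)=\frac{\int x\,d\mu}{\sqrt{a(\mu)}}.$$

By Lemma 1 (see Appendix A), every sequence of rules satisfies, under $H_0$,

$$-Z=r\,\ell(V_n,\mu)+\sqrt{1-r^2}\;\xi_n+o_P(1),\qquad r^2=\frac{\eta\, a(\mu)}{\eta\, a(\mu)+b(\mu)}. \tag{2}$$

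Here $\xi_n$ comes from the new patients and is asymptotically standard normal given everything known at the planning stage.

The follow-up times thus select a linear functional of the historic error, and the sample size selects its weight $r$. The largest functional available in the limit is

$$D=\sup_\mu\,\ell(V,\mu)_+. \tag{3}$$

### 3.2 Worst-Case Error Rate and Significance Test

Define $u(\theta)=\operatorname{arsinh}\big(\sqrt{1/\rho-1}\,\sin\theta\big)$ and

$$w_0=\frac1\pi\arcsin\sqrt\rho,\qquad w_k=\frac1\pi\int_0^{\pi/2}\frac{u(\theta)^{k-1}}{(k-1)!\,\cosh u(\theta)}\,d\theta\quad(k\ge1). \tag{4}$$

By Theorem 1, for every $c>0$ and with $\chi_0^2=0$,

$$\lim_{n\to\infty}\sup_dP_d(Z\le-c)=\alpha^*(c,\rho):=\sum_{k\ge0}\frac{w_k}2\Big[P(\chi^2_k\ge c^2)+P(\chi^2_{k+1}\ge c^2)\Big]. \tag{5}$$

For $\rho=1$, only the sample size matters, and (5) at $c=z$ is the value found in [15]. As $\rho\to0$, (5) tends to one. Without a prespecified minimum follow-up, the test therefore has no error control at all.

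Not every use of the historic data is harmful. If the design converges to a deterministic limit, then $Z$ remains asymptotically standard normal (Theorem 1(ii)). This covers prespecified plug-in formulas that depend continuously on consistent estimates. Inflation requires a choice that reacts to deviations of the size of the sampling error. An example is a decision to analyse where the historic curve looks poorer than published experience suggests.

Let $c_\alpha(\rho)$ be the solution of $\alpha^*(c,\rho)=\alpha$, and put

$$\widehat v(s)=\int_0^se^{-2\widehat\Lambda_A}\,d\widehat\sigma_A,\qquad\widehat\rho=\widehat v(f)/\widehat v(\tau).$$

We propose to reject $H_0$ when $\widehat v(f)>0$ and

$$Z\le-c_\alpha(\widehat\rho). \tag{6}$$

This is a simultaneous test in the spirit of Scheffé [16]. By Theorem 2(i), it is design-proof and its worst-case error rate tends to exactly $\alpha$. Only $f$ and $\tau$ have to be fixed before the historic outcomes are inspected.

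## 4 Power Considerations

One might hope that another statistic avoids the larger critical value. Theorem 2(ii) rules this out. Any test that has, at all fixed designs, at least the local power of $\{Z\le-c\}$ has worst-case error rate at least $\alpha^*(c,\rho)$. Thus $c_\alpha(\rho)$ is the smallest critical value whose power a design-proof test can match.

One might also hope to pay the price only when departing from a planned design. In randomized trials, the conditional error principle [15, 13] achieves this: the planned test is kept at its full level, and enlarging the trial can still add power.

With historic controls this is impossible. By Theorem 3, if a test is valid for all rules and exhausts its level at one design, then no other design gives it more power. The reason is that the first stage contains controls only. The conditional power given the historic data is therefore also a conditional type I error rate, at the null distribution in which both groups have hazard $\lambda_B$.

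In particular, the two-sample log-rank test is not design-proof. It has limiting level $\alpha$ at fixed designs, and its local power increases with $n_B$.

## 5 Large Historic Cohorts

At a fixed design, the classical test has limiting level $\Phi\big(-z/\sqrt{1+\eta a/b}\big)=\alpha+O(\eta)$. This agrees with the nearly linear inflation observed in [3], where a historic cohort about ten times larger than the new one is recommended.

The order changes when the design is chosen from the data. Suppose that the allocation ratio is capped at $\bar\eta$. By Theorem 4, both $Z_{\rm OSLR}$ and $Z$ have worst-case level

$$\alpha+\phi(z)\,E[U]\,\sqrt{\bar\eta}+O(\bar\eta)\quad\text{as }\bar\eta\to0,\qquad U=\max_{f\le s\le\tau}\frac{V(s)_+}{\sqrt{F(s)}}. \tag{7}$$

Here $E[U]\ge(2\pi)^{-1/2}$. Halving the excess error thus requires a historic cohort four times as large. The variance correction affects only the remainder term.

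## 6 Numerical Study

### 6.1 Design

We evaluate (4) and (5) by quadrature for $\alpha=0.025$. We also report the factor $\big\{(c_\alpha(\rho)+\Phi^{-1}(0.8))/(z+\Phi^{-1}(0.8))\big\}^2$. Under local alternatives, both cohorts must grow by this factor for (6) to retain 80% power at a fixed design. All entries are large sample limits, not simulation results.

**Table 1.** Worst-case error rate of $\{Z\le-1.96\}$ and the cost of controlling it.

| $\rho$ | 1 | 0.9 | 0.75 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|---|
| $\alpha^*(1.96,\rho)$ | 0.062 | 0.085 | 0.104 | 0.137 | 0.186 | 0.247 |
| $c_{0.025}(\rho)$ | 2.35 | 2.51 | 2.62 | 2.77 | 2.95 | 3.14 |
| Sample size factor | 1.30 | 1.43 | 1.52 | 1.66 | 1.83 | 2.02 |

### 6.2 Results

Even a narrow follow-up window matters. At $\rho=0.9$, the worst case is more than three times the nominal level.

As an example, take exponential survival with a one-year survival rate of 50% and no historic censoring in the first two years. If follow-up may be chosen between one and two years, then $\rho=2/3$. The worst-case error rate is then between four and five and a half times the nominal level.

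## 7 Discussion

A variance correction accounts for the size of the error in the reference curve. It does not account for the fact that this error has already been realized when the trial is planned. Our results leave two options. One can fix in advance a planning procedure that converges to a deterministic design, and then use $Z$ with the usual critical value. Alternatively, one can plan freely and accept a loss of power, as in (6). Theorem 3 shows that free planning cannot be both costless and useful.

The rules that approach (5) have the true survival curve built in as a fixed guess, and they may use very small or very large allocation ratios. As in [15, 7], the worst case describes what can be guaranteed, not what a typical investigator will incur. Apart from Theorem 3, the results are asymptotic. They also assume that the historic controls are comparable with the new patients. Small sample behaviour, and planning from a partly blinded historic cohort, remain to be studied.

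## Appendix A: Proof of Distributional Properties

Throughout, $\xi$ is a standard normal variable independent of $V$, and $\|\cdot\|$ is the supremum norm on $[0,\tau]$. Note that $v(f)\le a(\mu)\le v(\tau)$ and $F(f)\le b(\mu)\le1$ for all $\mu$.

**Theorem 1.** *Assume $H_0$ and (1).*

*(i) Formula (5) holds for every $c>0$.*

*(ii) Suppose that, under a sequence of rules, $\eta\to\eta_0\in[0,\infty]$ and $\mu\to\mu_0$ weakly, both in probability, with deterministic limits. Then $Z$ is asymptotically standard normal.*

*(iii) As $\rho\to0$, $\alpha^*(c,\rho)\to1$ for every $c>0$, and $c_\alpha(\rho)^2\sim\frac12\log(1/\rho)$.*

*Proof.* (i) By Lemma 2 in Appendix B, $D^2$ is a mixture of $\chi_k^2$ laws with weights $w_k$. Hence

$$\alpha^*(c,\rho)=P(D^2+\xi_+^2\ge c^2).$$

*Upper bound.* Take any sequence of rules and put $D_n=\sup_\mu\ell(V_n,\mu)_+$. By (2) and the Cauchy–Schwarz inequality,

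$$-Z\le\big(D_n^2+(\xi_n)_+^2\big)^{1/2}+o_P(1).$$

The map $x\mapsto\sup_\mu\ell(x,\mu)_+$ is Lipschitz for $\|\cdot\|$. Lemma 1 therefore gives $(D_n,\xi_n)\to(D,\xi)$ in distribution. The law of $D^2+\xi_+^2$ has no atom at $c^2$, so $\limsup P_d(Z\le-c)\le\alpha^*(c,\rho)$. Applying this to rules within $1/n$ of the supremum gives the upper bound.

*Lower bound.* Choose a sequence $(\eta_j,\mu_j)$ that is dense in the product of $(0,\infty)$ and the probability measures on $[f,\tau]$ with the weak topology. Let $r_j\in(0,1)$ be the corresponding value in (2), and put

$$e_j(x)=\Phi\Bigg(\frac{r_j\,\ell(x,\mu_j)-c}{\sqrt{1-r_j^2}}\Bigg).$$

For fixed $m$, let $d_m$ be the rule that selects the first $j\le m$ maximizing $e_j(V_n)$ and then runs the fixed design $(\eta_j,\mu_j)$. This is a design rule for large $n$, because for the given $\Lambda$ the process $V_n$ is a function of the historic data.

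Given the historic data, $\int V_n\,d\mu$ has mean $\int V_n\,d\mu_j$ and variance at most $\|V_n\|^2/n_B$. Also, $a(\mu)-a(\mu_j)$ and $b(\mu)-b(\mu_j)$ tend to zero in probability. Lemma 1 thus yields

$$P_{d_m}(Z\le-c)=E\Big[\max_{j\le m}e_j(V_n)\Big]+o(1)\longrightarrow E\Big[\max_{j\le m}e_j(V)\Big].$$

Now let $m\to\infty$. Since $V$ is continuous, $\ell(V,\mu)$ is weakly continuous in $\mu$, as are $a(\mu)$ and $b(\mu)$. For each $\mu$, the weight $r$ runs through $(0,1)$ as $\eta$ runs through $(0,\infty)$. Hence

$$\sup_je_j(V)=\sup_{\mu}\sup_{0<r<1}\Phi\Big(\frac{r\,\ell(V,\mu)-c}{\sqrt{1-r^2}}\Big)=\begin{cases}\Phi\big(-\sqrt{c^2-D^2}\big),&0\le D<c,\\ 1,&D>c.\end{cases}$$

The supremum is approached as $r\to0$ if $D=0$, at $r=D/c$ if $0<D<c$, and as $r\to1$ if $D>c$. The right side equals $P(D^2+\xi_+^2\ge c^2\mid V)$, and $P(D=c)=0$. Monotone convergence gives

$$\lim_{m\to\infty}\lim_{n\to\infty}P_{d_m}(Z\le-c)=\alpha^*(c,\rho). \tag{A.1}$$

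(ii) The weight $r$ converges in probability to a constant $r_0\in[0,1]$. The map $\ell$ is jointly continuous at $(x,\mu_0)$ whenever $x$ is continuous. By Lemma 1, $-Z$ converges in distribution to $r_0\ell(V,\mu_0)+\sqrt{1-r_0^2}\,\xi$. This is standard normal because $\int V\,d\mu_0$ has variance $a(\mu_0)$.

(iii) We have $w_0\to0$. By (4), the remaining weights describe one plus a Poisson variable with mean $u(\theta)$, where $\theta$ has the sub-probability density $e^{u(\theta)}/(\pi\cosh u(\theta))\le2/\pi$ on $(0,\pi/2)$. For each such $\theta$, $u(\theta)\sim\frac12\log(1/\rho)$. The laws of large numbers for Poisson and chi-square variables show that $(D^2+\xi_+^2)/(\frac12\log(1/\rho))\to1$ in probability. Both claims follow. $\square$

For the next result, take a null hazard $\lambda$ and a fixed design $(\eta_0,\mu_0)$, and put $G_0(s)=\mu_0([s,\tau])$. For $t>0$, define local alternatives on $[0,\tau]$ by

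$$K_t:\quad\lambda_A=\Big(1+\varepsilon\,\eta_0\frac{G_0}{G_A}\Big)\lambda,\qquad\lambda_B=(1-\varepsilon)\lambda,$$

where $\varepsilon=t/\sqrt{nI}$ and $I=\eta_0^2a(\mu_0)+\eta_0b(\mu_0)$. Under $K_t$ the new treatment is better. The hazards are proportional if $G_0=G_A$ on $[0,\tau]$.

**Theorem 2.** *Assume (1).*

*(i) Under $H_0$, the supremum over all rules of the rejection probability of (6) tends to $\alpha$.*

*(ii) Let $c>0$. At each fixed design, the power of $\{Z\le-c\}$ under $K_t$ tends to $\Phi(t-c)$. Suppose that a sequence of tests $\psi$ has, at every fixed design and for every $t>0$, lower limiting power at least $\Phi(t-c)$ under $K_t$. Then, at the null hazard $\lambda$,*

$$\liminf_{n\to\infty}\sup_dE_d[\psi]\ge\alpha^*(c,\rho).$$

*Proof.* (i) The weights $w_k$ are continuous in $\rho$ and sum to one, so $\alpha^*$ is jointly continuous. In $c$, it decreases strictly from $1-w_0/2\ge3/4$ to $0$. Hence $c_\alpha$ is well defined and continuous.

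Uniform consistency of $\widehat\Lambda_A$ and $\widehat\sigma_A$ gives $\widehat\rho\to\rho$ in probability, and the law of $\widehat\rho$ does not depend on the rule. Apply Theorem 1(i) with $c=c_\alpha(\rho)\pm\delta$ and let $\delta\to0$.

(ii) The function $g=\eta_0G_0/G_A$ is bounded on $[0,\tau]$. The log-likelihood ratio of $K_t$ against the null distribution is

$$\log\mathcal L=\int\log(1+\varepsilon g)\,dN_A-\varepsilon\int gY_A\,d\Lambda+N_B(\tau)\log(1-\varepsilon)+\varepsilon\int Y_B\,d\Lambda.$$

Under the null distribution, Taylor expansion gives

$$\log\mathcal L=\varepsilon\Big[\int g\,dM_A-M_B(\tau)\Big]-\frac{\varepsilon^2}2\Big[\int g^2dN_A+N_B(\tau)\Big]+o_P(1).$$

By the law of large numbers, the second bracket is $n(I+o_P(1))$. By Lemma 1, the first is

$$\sqrt n\Big[\eta_0\int V_n\,d\mu_0+\sqrt{\eta_0b(\mu_0)}\,\xi_n+o_P(1)\Big]=\sqrt{nI}\,\big(-Z+o_P(1)\big).$$

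Therefore $\log\mathcal L=-tZ-t^2/2+o_P(1)$. Le Cam's third lemma [18, Theorem 6.6] gives the first claim.

For the second claim, we adapt the admissibility argument of Stein [17]. Take any subsequence along which $(-Z,\psi)$ converges under the null distribution, with limit $(\zeta,\Psi)$. By the third lemma and the assumption on the power,

$$E\big[(1-\Psi)e^{t\zeta-t^2/2}\big]\le\Phi(c-t)=E\big[1\{\zeta<c\}\,e^{t\zeta-t^2/2}\big]\le e^{tc-t^2/2}.$$

Thus $E[(1-\Psi)e^{t(\zeta-c)}]\le1$ for all $t>0$. Letting $t\to\infty$ shows that $\Psi=1$ almost surely on $\{\zeta>c\}$. Since $\zeta$ has no atoms and the subsequence was arbitrary,

$$E\big[(1-\psi)1\{Z\le-c\}\big]\to0$$

under the null distribution, at every fixed design.

Under the rule $d_m$ of Theorem 1, this expectation is at most the sum of its values at the $m$ fixed designs. Hence $E_{d_m}[\psi]\ge P_{d_m}(Z\le-c)-o(1)$, and (A.1) completes the proof. $\square$

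**Theorem 3.** *Fix $n$, a test $\psi$, a rule $d_0$ and cumulative hazards $\Lambda_A,\Lambda_B$. Let $P_A$ and $P_B$ be the laws of the historic data when the historic cumulative hazard is $\Lambda_A$ and $\Lambda_B$, respectively. Suppose that, when both groups have cumulative hazard $\Lambda_B$, the rejection probability is at most $\alpha$ for all rules and equals $\alpha_0$ for $d_0$. Then, under $(\Lambda_A,\Lambda_B)$, every rule $d$ satisfies*

$$E_d[\psi]-E_{d_0}[\psi]\le\sup\Big\{\int\varphi\,dP_A:\ 0\le\varphi\le1,\ \int\varphi\,dP_B\le\alpha-\alpha_0\Big\}. \tag{A.2}$$

*In particular:*

*(i) If $\alpha_0=\alpha$ and $P_A\ll P_B$, then no rule has more power than $d_0$.*

*(ii) Let $\Lambda_B=\Lambda$ be fixed and satisfy (1). Let $P_A$ be contiguous to $P_B$, as for $\Lambda_A=e^{\gamma/\sqrt n}\Lambda$. If $\psi$ is design-proof and its null rejection probability at $\Lambda$ under $d_0$ tends to $\alpha$, then $\sup_dE_d[\psi]\le E_{d_0}[\psi]+o(1)$ under $(\Lambda_A,\Lambda_B)$.*

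*Proof.* Let $p_d$ be the conditional rejection probability given the historic data, when rule $d$ is used and the new patients have cumulative hazard $\Lambda_B$. As a function of the historic data, $p_d$ does not depend on their law.

Consider the rule that follows $d$ on $\{p_d>p_{d_0}\}$ and $d_0$ elsewhere. Its validity gives $\int\max(p_d,p_{d_0})\,dP_B\le\alpha$. Since $\int p_{d_0}\,dP_B=\alpha_0$, the function $\varphi=(p_d-p_{d_0})_+$ satisfies $\int\varphi\,dP_B\le\alpha-\alpha_0$. The difference in power is $\int(p_d-p_{d_0})\,dP_A\le\int\varphi\,dP_A$. This proves (A.2) and (i).

For (ii), apply (A.2) with $\alpha$ replaced by the worst-case null rejection probability at sample size $n$. Its excess over $\alpha_0$ tends to zero. By contiguity, so does the right side of (A.2). $\square$

**Theorem 4.** *Assume $H_0$ and (1), and restrict the rules to $n_B\le\lceil\bar\eta n\rceil$ for some $\bar\eta>0$. With $U$ from (7), put $A(c)=P(\xi+\sqrt{\bar\eta}\,U\ge c)$. Then*

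$$\sup_dP_d(Z_{\rm OSLR}\le-c)\to A(c)\qquad\text{for every }c>0.$$

*All limit points of $\sup_dP_d(Z\le-z)$ lie between $A\big(z\sqrt{1+\bar\eta\,v(\tau)/F(f)}\big)$ and $A(z)$. Both bounds have the expansion (7), and $E[U]\ge(2\pi)^{-1/2}$.*

*Proof.* Define $U_n$ like $U$, with $V_n$ in place of $V$. Jensen's inequality gives

$$\int V_n\,d\mu\le U_n\int\sqrt F\,d\mu\le U_n\sqrt{b(\mu)}.$$

By Lemma 1, $-Z_{\rm OSLR}\le\xi_n+\sqrt{\bar\eta}\,U_n+o_P(1)$. This gives the upper bound $A(c)$.

For the lower bound, repeat the construction of $d_m$ with $\eta_j\in(0,\bar\eta]$ and

$$e_j(x)=\Phi\Big(\sqrt{\eta_j/b(\mu_j)}\int x\,d\mu_j-c\Big).$$

Then $\sup_je_j(V)=\Phi(\sqrt{\bar\eta}\,U-c)$. If $U>0$, this value is obtained from $\eta=\bar\eta$ and a point mass at a maximizer in (7). If $U=0$, it is approached as $\eta\to0$.

The denominator of $Z$ is at least that of $Z_{\rm OSLR}$. By (A.4) below, their ratio is at most $\sqrt{1+\bar\eta\,v(\tau)/F(f)}+o_P(1)$. Since $A$ is continuous, the bounds for $Z$ follow.

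Finally, $A(c)=E[\Phi(\sqrt{\bar\eta}\,U-c)]$ and $E[U^2]<\infty$, so Taylor's formula gives (7) for both bounds. Since $v\ge F$, we have $E[U]\ge E[V(f)_+]/\sqrt{F(f)}\ge(2\pi)^{-1/2}$. $\square$

**Lemma 1.** *Assume $H_0$ and (1), and take any sequence of rules. Let $\mathcal G$ be the $\sigma$-algebra generated by the historic data and the design, and put $\xi_n=-M_B(\tau)/\sqrt{n_Bb(\mu)}$.*

*(i) $V_n$ converges in distribution to $V$, and $V_n(s)=n^{-1/2}\int_0^sG_A^{-1}dM_A+o_P(1)$ uniformly on $[0,\tau]$.*

*(ii) $\sup_y|P(\xi_n\le y\mid\mathcal G)-\Phi(y)|\le(1+\Lambda(\tau))/\sqrt{\underline n\,F(f)}$. In particular, $(V_n,\xi_n)\to(V,\xi)$ in distribution.*

*(iii) Expansion (2) holds. If $\eta$ is bounded, then $-Z_{\rm OSLR}=\sqrt{\eta/b(\mu)}\int V_n\,d\mu+\xi_n+o_P(1)$.*

*Proof.* (i) Put $W_n=\sqrt n(\widehat\Lambda_A-\Lambda)$. Under (1), $W_n$ converges on $[0,\tau]$ to a continuous Gaussian martingale with variance function $\sigma$, and $\|\widehat\sigma_A-\sigma\|\to0$ in probability [1, Theorem IV.1.2]. Integration by parts and the continuous mapping theorem give the convergence of $V_n$.

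With probability tending to one, $Y_A(\tau)>0$, and then $V_n(s)=n^{-1/2}\int_0^s(nS/Y_A)\,dM_A$. Since $nS/Y_A\to1/G_A$ uniformly in probability, Lenglart's inequality gives the representation.

(ii) Given $\mathcal G$, $M_B(\tau)$ is a sum of the independent variables $1\{T_{B,i}\le C_{B,i}\}-\Lambda(X_{B,i})$. They have mean zero and variance $F(C_{B,i})$, and are bounded by $1+\Lambda(\tau)$. The Berry–Esseen inequality gives the bound. Joint convergence follows because $V_n$ is $\mathcal G$-measurable.

(iii) The negative of the numerator of $Z$ equals $n^{-1/2}\sum_iW_n(X_{B,i})-M_B(\tau)$. Given $\mathcal G$, the variables $W_n(X_{B,i})$ are independent and bounded by $\|W_n\|=O_P(1)$. Their means are $\int_0^{C_{B,i}}S\,dW_n=V_n(C_{B,i})$. Chebyshev's inequality gives

$$n_B^{-1/2}\Big[\int Y_B\,d\widehat\Lambda_A-N_B(\tau)\Big]=\sqrt\eta\Big(\int V_n\,d\mu+o_P(1)\Big)+\sqrt{b(\mu)}\,\xi_n. \tag{A.3}$$

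In the same way, $N_B(\tau)/n_B=b(\mu)+o_P(1)$.

Next, $y(s)=Y_B(s)/n_B$ has conditional mean $S(s)G(s)$ and conditional variance at most $1/(4n_B)$. Hence

$$E\Big[\int|y^2-S^2G^2|\,d\widehat\sigma_A\ \Big|\ \mathcal G\Big]\le\widehat\sigma_A(\tau)/\sqrt{\underline n}.$$

The function $S^2G^2$ is a mixture of indicators of intervals $[0,s]$, so $|\int S^2G^2\,d(\widehat\sigma_A-\sigma)|\le\|\widehat\sigma_A-\sigma\|$. It follows that $\int y^2d\widehat\sigma_A=a(\mu)+o_P(1)$. Since $a$ and $b$ are bounded away from zero,

$$n_B^{-1}\Big[N_B(\tau)+n^{-1}\int Y_B^2\,d\widehat\sigma_A\Big]=\big(b(\mu)+\eta\,a(\mu)\big)\big(1+o_P(1)\big). \tag{A.4}$$

Divide (A.3) by the square root of (A.4), or of $N_B(\tau)/n_B$. The factor $\sqrt{\eta/(b+\eta a)}$ is at most $v(f)^{-1/2}$, so (2) needs no bound on $\eta$. $\square$

## Appendix B: Computation of the Distribution of $D$

The variable $D$ is the length of the projection of white noise onto the closed convex cone generated by the indicators $1_{[0,t]}$, $1\le t\le1/\rho$. This is the cone whose intrinsic volumes are computed in [9] by finite-dimensional approximation. We obtain the law of $D$ from the following result of Pitman and Ross [14, Theorem 1 and Remark 22], applied after reflection.

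*Run a Brownian motion for an independent exponential time with rate $q$. The lengths and slopes $(l_i,s_i)$ of the faces of its least concave majorant form a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $(2\pi l)^{-1/2}e^{-l(q+s^2/2)}\,dl\,ds$.*

**Lemma 2.** *The law of $D^2$ is the mixture of the laws $\chi_k^2$, $k\ge0$, with the weights (4).*

*Proof.* Put $h=1/\rho-1$ and let $\mathbb B$ be a standard Brownian motion. The function $v$ is continuous, so time change and scaling show that $D$ has the law of

$$D_h=\sup_\nu\frac{(\int\mathbb B\,d\nu)_+}{(\iint s\wedge t\,\nu(ds)\nu(dt))^{1/2}},$$

where $\nu$ runs over the probability measures on $[1,1+h]$. The case $h=0$ is immediate, so let $h>0$. By Lévy's arcsine law,

$$P(D_h=0)=P\Big(\max_{[1,1+h]}\mathbb B\le0\Big)=w_0.$$

*Step I: reduction to a concave majorant.* Let $\Gamma$ be the least concave function on $[0,1+h]$ with $\Gamma(0)=0$ and $\Gamma\ge\mathbb B$ on $[1,1+h]$. Its initial slope is $R=\max_{[1,1+h]}\mathbb B(t)/t$. For $g(t)=\nu([t,\infty))$, the denominator of $D_h$ is $\|g\|_2$, and

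$$\int\mathbb B\,d\nu\le\int\Gamma\,d\nu=\int g\,\Gamma'\,dt\le\|g\|_2\,\|(\Gamma')_+\|_2.$$

If $R>0$, equality holds for $g=(\Gamma')_+/R$, where $\Gamma'$ is the left derivative. Indeed, this $g$ equals one on $(0,1]$, and the corresponding $\nu$ is carried by $\{\Gamma=\mathbb B\}$. If $R\le0$, then $D_h=0$ and $(\Gamma')_+=0$. In both cases,

$$D_h^2=\int_0^{1+h}(\Gamma')_+^2\,dt.$$

*Step II: an exponential horizon.* Replace $h$ by an independent exponential variable $H$ with rate $q$. Let $(l_i,s_i)$ be the faces of the concave majorant of $\mathbb B(1+\cdot)-\mathbb B(1)$ on $[0,H]$. They are independent of $\mathbb B(1)$. Put

$$L(s)=\sum_{s_i>s}l_i,\qquad Q(s)=\sum_il_i(s_i-s)_+=\max_{0\le t\le H}\{\mathbb B(1+t)-\mathbb B(1)-st\}.$$

The slope $R$ solves $R-Q(R)=\mathbb B(1)$. The map $s\mapsto s-Q(s)$ is an increasing Lipschitz bijection of $\mathbb R$, with derivative $1+L(s)$ almost everywhere. Given the faces, $R$ therefore has density $(1+L(s))\,\phi(s-Q(s))$.

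Almost surely, $\Gamma$ consists of a segment of slope $R$ and length $1+L(R)$, followed by the faces with $s_i<R$. On $\{R>0\}$, Step I gives

$$D_H^2=(1+L(R))R^2+\sum_{0<s_i<R}l_is_i^2.$$

Fix $\vartheta\ge0$ and put $x=(1+\vartheta)^{-1/2}$. Faces with slopes above and below a fixed $s$ are independent. Hence

$$E\big[e^{-\vartheta D_H^2/2};D_H>0\big]=\int_0^\infty I_1(s)I_2(s)\,ds,$$

where

$$I_1(s)=E\big[(1+L(s))\,\phi(s-Q(s))\,e^{-\vartheta s^2(1+L(s))/2}\big],\qquad I_2(s)=E\Big[\exp\Big(-\frac\vartheta2\sum_{0<s_i<s}l_is_i^2\Big)\Big].$$

*Step III: evaluation.* Put $\kappa=s+\sqrt{s^2+2q}$. For $p_1,p_2\ge0$, the exponential formula for Poisson processes gives

$$E\big[e^{-p_1Q(s)-p_2L(s)}\big]=\exp\int_s^\infty\Big\{\frac1{\sqrt{2q+2p_2+2p_1(t-s)+t^2}}-\frac1{\sqrt{2q+t^2}}\Big\}dt=\frac{\kappa}{p_1+s+\sqrt{s^2+2q+2p_2}}.$$

This is the Laplace transform of the density

$$(y,l)\mapsto\kappa\,y\,(2\pi l^3)^{-1/2}\exp\{-ql-(y+sl)^2/(2l)\},\qquad y,l>0.$$

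Use the identity $(s-y)^2+(y+sl)^2/l=(1+l)(s^2+y^2/l)$, and integrate first over $y$ and then over $l$. This yields

$$I_1(s)=\frac\kappa{2\pi}\int_0^\infty l^{-1/2}e^{-ql-s^2(1+l)/(2x^2)}\,dl=\frac{\kappa\,e^{-s^2/(2x^2)}}{\sqrt{2\pi}\,\sqrt{2q+s^2/x^2}}.$$

The exponential formula also gives

$$I_2(s)=\exp\int_0^s\Big\{\frac1{\sqrt{2q+t^2/x^2}}-\frac1{\sqrt{2q+t^2}}\Big\}dt=\frac{\sqrt{2q}}\kappa\exp\Big(x\operatorname{arsinh}\frac s{x\sqrt{2q}}\Big).$$

Substituting $s=x\sqrt{2q}\sinh u$, we obtain

$$\int_0^\infty qe^{-qh}\,E\big[e^{-\vartheta D_h^2/2};D_h>0\big]\,dh=x\sqrt{\frac q\pi}\int_0^\infty e^{xu-q\sinh^2u}\,du.$$

*Step IV: inversion.* For $y\ge0$,

$$\sqrt{q/\pi}\,e^{-qy}=\int_y^\infty qe^{-qh}\,\frac{dh}{\pi\sqrt{h-y}}.$$

By uniqueness of Laplace transforms, for almost every $h$,

$$E\big[e^{-\vartheta D_h^2/2}\big]=w_0+\frac x\pi\int_0^{\operatorname{arsinh}\sqrt h}\frac{e^{xu}\,du}{\sqrt{h-\sinh^2u}}=w_0+\frac x\pi\int_0^{\pi/2}\frac{e^{xu(\theta)}}{\cosh u(\theta)}\,d\theta=\sum_{k\ge0}w_kx^k.$$

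The left side is monotone in $h$ and the right side is continuous. The identity therefore holds for every $h>0$. Since $E[e^{-\vartheta\chi_k^2/2}]=x^k$, the lemma follows. $\square$
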